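\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Sharp information bounds in the slow-texture layer\\
of the CIR--OU symmetry unfolding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the partially observed CIR--OU model of coherent sea clutter, the sign of
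the texture--coherence coupling $\lambda$ becomes unidentifiable as the texture
variance $1/\alpha$ vanishes. Coatanhay and Dr\'emeau described this transition
for a fixed texture relaxation rate $d$ and left open the layer
$\alpha d=O(1)$. We determine how far a slower texture can improve their rates.
Throughout, the one-step coherence correlation $\rho$ is fixed, $\alpha$ and
$d\le1$ are known, $\alpha\to\infty$, and one stationary trajectory of length
$n$ is observed, with $nd\to\infty$. A finite-sample information bound and a
matching test show that the detection threshold for small couplings has order
$\max\{n^{-1/2},\min\{(d/n)^{1/4},(\alpha d/n)^{1/2}\}\}$. When
$\alpha d\to\kappa\in[0,\infty)$, the experiment is locally asymptotically
normal at $\lambda=0$ with rate $\sqrt n$, and we compute its Fisher
information in closed form. This gives the best local minimax constant over all
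such relaxation rates. If $\rho^2>1/3$, the information has its unique maximum
at $\kappa=2(3\rho^2-1)/(3\rho^2+1)$, inside the layer. Beyond that point,
breaking the symmetry more strongly reduces the information on the coupling.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A parameter that is almost hidden by a symmetry may become easier to estimate
when the latent process breaking that symmetry evolves slowly, because its weak
effect can then be averaged over many observations. We study the extent of this
gain in a texture--coherence model of sea clutter. The questions are which
rates a slow texture can reach, what the best constant is, and whether a slower
texture is always more informative.

The model observes a complex Ornstein--Uhlenbeck (OU) process multiplied by the
square root of a latent Cox--Ingersoll--Ross (CIR) texture
\cite{FieldHaykin2008,CDobservability}. The texture has variance
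$\varepsilon^2=1/\alpha$ and relaxes at rate $d$ per sample. It modulates the
OU relaxation rate through a signed coupling $\lambda$. Coatanhay and Dr\'emeau
\cite{CD} showed that the observed law becomes even in $\lambda$ as
$\varepsilon\to0$. They found a crossover, governed by
$\tau_n=\sqrt n/\alpha$, between a signed scale $\sqrt{\alpha/n}$ and a
quotient scale $n^{-1/4}$. Both are coarser than $n^{-1/2}$. Their theorem for
a single trajectory keeps $d$ fixed. They point out that the underlying
expansion is not uniform in the layer $\alpha d=O(1)$, which they leave open
\cite[Section~6.5]{CD}.

Several neighbouring problems are well understood. Local asymptotic normality
(LAN) for a fixed hidden Markov model goes back to \cite{BickelRitov1996}, and
minimax rates near a non-identifiable frontier are known for a two-state chain
with a spectral gap \cite{AbrahamNauletGassiat2023}. For a Gaussian mean
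multiplied by a slowly switching sign, Zhang and Weinberger
\cite{ZhangWeinberger2022} found three scales of the kind obtained below, up to
a logarithmic factor; see also \cite{KaragulyanNdaoud2024}. M\"uller and
Petalas \cite{MullerPetalas2010} reduced nonlinear time series with persistent
parameter variation to a Gaussian local level model. Their variation is
contiguous to a constant parameter, which in the present layer corresponds to
bounded $nd$. The exact information of a hidden OU process observed linearly in
white noise is given in \cite{Kutoyants2023}. Here the observation is
nonlinear, the mixing time diverges, and the record contains $nd\to\infty$
correlation times, each carrying a signal that does not vanish.

The first result is a bound on the observed Fisher information that is uniform
in $n$ and $d\le1$. For a fixed mean OU rate $c$, large $\alpha$ and small
$|\lambda|$,
\begin{equation}
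  I_n^{\lambda\lambda}\le
  Cn\,\frac{\varepsilon^2+\lambda^2}{d+\varepsilon^2+\lambda^2}.
  \label{eq:intro-bound}
\end{equation}
When $nd\to\infty$, a block test attains the resulting detection threshold.
Slowing the texture therefore improves the two scales of \cite{CD} by the
factors $d^{1/2}$ and $d^{1/4}$, and the improvement in rate stops at the layer
$\alpha d\asymp1$.

The main result resolves that layer. Put $\rho=e^{-c}$ and
$r=\rho^2/(1-\rho^2)$. If $\alpha\to\infty$, $nd\to\infty$ and
$\alpha d\to\kappa\in[0,\infty)$, the experiment is LAN at $\lambda=0$ with
rate $\sqrt n$. Its efficient information per observation is
\begin{equation}
  \cI(\kappa)=2c^2r\,(1-\theta)\bigl[1+2r\theta(1+\theta)\bigr],
  \qquad
  \theta=\sqrt{\frac{\kappa}{\kappa+2}}.
  \label{eq:intro-information}
\end{equation}
In particular, for any $\alpha_n\to\infty$ with $\alpha_n=o(n)$, the choice
$d_n=1/\alpha_n$ gives a regular signed experiment at the parametric rate. This
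includes sequences with $\tau_n\to0$, which lie in the quotient regime at fixed
$d$. Theorem~\ref{thm:LAN} also covers nonzero couplings of order $\sqrt d$.

Maximizing \eqref{eq:intro-information} gives a sharp local minimax bound over
all sequences $d_n\le1$ with $nd_n\to\infty$. The maximizer is
\begin{equation}
  \kappa_*=\frac{2(3\rho^2-1)_+}{3\rho^2+1}.
  \label{eq:intro-optimum}
\end{equation}
Thus, for $\rho^2>1/3$, the most informative texture lies inside the layer, and
a texture that is slower or stronger than this loses information.

The proofs represent the observed score as a conditional expectation and modify
it by integration by parts on the latent path space. This use of Malliavin
calculus follows Gobet \cite{Gobet2001}. Comparison with Gaussian scores on
long blocks appears in \cite{GloterJacod2001,GloterGobet2008}, and the
second-derivative form of the score in Section~\ref{sec:uniform} is familiar
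from tests for random parameters \cite{Chesher1984,CarrascoHuPloberger2014}. The
step specific to this paper is an explicit splitting of the complete score into
an observable statistic, a term with zero conditional mean, and a small
remainder. It requires no stability estimate for the nonlinear filter.

Section~\ref{sec:model} introduces the experiment and the integration by parts.
Section~\ref{sec:uniform} determines the detection threshold.
Section~\ref{sec:layer} derives the Fisher information in the layer, and
Section~\ref{sec:optimum} optimizes it. Moment estimates and the block limit
are proved in the appendices.

\section{The observed experiment with a slow texture}
\label{sec:model}

\subsection{Sampled dynamics and conventions}

Time is measured in sampling intervals. The texture is the stationary solution
of
\begin{equation}
  \dd x_t=d(1-x_t)\,\dd t+\varepsilon\sqrt{2dx_t}\,\dd W_t,
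  \qquad t\in\mathbb R,\qquad \varepsilon=\alpha^{-1/2},
\end{equation}
so that $x_t\sim\Gamma(\alpha,\text{rate }\alpha)$. Let
$z_t=(\sqrt{x_t}-\E\sqrt{x_0})/\varsigma$, where $\varsigma^2=\Var\sqrt{x_0}$,
and set
\begin{equation}
  c_k=e^{\beta_k}
  =e^\beta\,\frac{\int_{k-1}^ke^{\lambda z_t}\,\dd t}{\E e^{\lambda z_0}},
  \qquad \rho_k=e^{-c_k},
  \qquad \bar z_k=\int_{k-1}^kz_t\,\dd t.
\end{equation}
Let the $\xi_k$ be independent standard circular complex Gaussians, independent
of the texture. The stationary coherence process and the observations are
\begin{equation}
  \gamma_k=\rho_k\gamma_{k-1}+\sqrt{1-\rho_k^2}\,\xi_k,
  \qquad
  Y_k=\sqrt{x_k}\,\gamma_k.
  \label{eq:model}
\end{equation}
This is the exact sampled form of the model in \cite[Section~2]{CD}, with
$d=A\Delta t$ and $c=e^\beta=B_0\Delta t/2$. We write $P^n_{\beta,\lambda}$ for
the law of $Y=(Y_0,\dots,Y_n)$ and $I_n(\beta,\lambda)$ for its Fisher matrix.
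The quantities $\alpha$ and $d$ are known and may depend on $n$.

Throughout, $0<d\le1$, $|\lambda|\le1$, and $\beta$ stays in a fixed compact
set. For a random variable, $F=O(\delta)$ means that
$\|F\|_p\le C_p\delta$ for each fixed $p$, once $\alpha$ exceeds a threshold
depending on $p$. The bound is uniform in the time index and in
$(n,\alpha,d,\beta,\lambda)$. The notation $o(\delta)$ also refers to these
norms. Only finitely many values of $p$ are needed.

Let $\cX$ be the $\sigma$-field of the whole texture and
$\cG_k=\cX\vee\sigma(\gamma_j:j\le k)$. For martingale differences $M_k$ and
$p\ge2$, we use Burkholder's inequality in the form
$\|\sum_kM_k\|_p^2\le C_p\sum_k\|M_k\|_p^2$ \cite{HallHeyde1980}.

\subsection{Uniform moments and decorrelation}

The next two lemmas are proved in Appendix~\ref{app:moments}. Let $z^0$ be the
stationary solution of $\dd z_t^0=-dz_t^0\,\dd t+\sqrt{2d}\,\dd W_t$.

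\begin{lemma}[Texture estimates]
\label{lem:texture}
The standardized texture solves $\dd z_t=b(z_t)\,\dd t+\sigma\,\dd W_t$, where
\begin{equation}
  \sigma^2=2d(1+O(\varepsilon^2)),\qquad b'\le-d/2,\qquad
  b'(z_t)=-d+O(d\varepsilon).
\end{equation}
The variables $e^{\pm z_t}$, $x_t^{\pm1}$ and $c_k^{\pm1}$ are $O(1)$, and
\begin{gather}
  z_t=z_t^0+O(\varepsilon),\qquad
  x_t=1+\varepsilon z_t+O(\varepsilon^2),\qquad
  \sup_{k-1\le t\le k}|z_t-z_k|=O(\sqrt d),\\
  \beta_k=\beta+\lambda\bar z_k+O(\lambda^2),\qquad
  \partial_\lambda\beta_k=\bar z_k+O(|\lambda|).
  \label{eq:beta-expansion}
\end{gather}
\end{lemma}

\begin{lemma}[Decorrelation]
\label{lem:mixing}
\emph{(a)} If $F$ depends on $(x,\gamma)$ up to time $j$, and $F'$ depends on
$(x,\gamma)$ from time $j+m$ onward, where $m\ge0$, then
\[
  |\Cov(F,F')|\le C\bigl(e^{-dm}+(1+m)^{-2}\bigr)\|F\|_4\|F'\|_4.
\]
\emph{(b)} If $F_k$ is a function of the texture and of
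$(\gamma_{k-1},\gamma_k)$, with $\E[F_k\mid\cX]=0$, then, for $p\ge2$,
\[
  \Bigl\|\sum_{k=1}^\ell F_k\Bigr\|_p\le C_p\sqrt\ell\,\max_k\|F_k\|_{2p}.
\]
\end{lemma}

\subsection{Conditional scores and latent integration by parts}

Put $a_k=\log x_k$. Given the texture, $Y$ has density
$L=\pi^{-n-1}\exp\sum_{k=0}^nl_k$, where $l_0=-a_0-e^{-a_0}|Y_0|^2$ and
\[
  l_k=-a_k-\log(1-\rho_k^2)
  -\frac{|e^{-a_k/2}Y_k-\rho_ke^{-a_{k-1}/2}Y_{k-1}|^2}{1-\rho_k^2}.
\]
Define two vectors of $\mathbb R^2$ by
\begin{equation}
  \eta_k=\bigl(|\xi_k|^2-1,\;-\sqrt2\,\re(\bar\xi_k\gamma_{k-1})\bigr),
  \qquad
  w(c)=\bigl(2cr,\;c\sqrt{2r}\bigr),
  \label{eq:eta-w}
\end{equation}
where $r=r(c)=1/(e^{2c}-1)$. The $\eta_k$ are $(\cG_k)$-martingale differences
with identity covariance. Direct differentiation gives
$q_k:=\partial_{\beta_k}l_k=w(c_k)\cdot\eta_k$. The law of the texture does not
involve $(\beta,\lambda)$, so the observed score is $\E[S_n\mid Y]$, where
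\begin{equation}
  S_n=(S_n^\beta,S_n^\lambda)=\sum_{k=1}^n(1,\partial_\lambda\beta_k)\,q_k.
  \label{eq:complete-score}
\end{equation}

For a continuous function $\varphi$, let $\partial_\varphi$ denote the
derivative with respect to the path $z$ in the direction $\varphi$, with $Y$
held fixed. Then
\[
  \dot a_k:=\partial_\varphi a_k=\frac{2\varsigma\,\varphi(k)}{\sqrt{x_k}},
  \qquad
  \dot\beta_k:=\partial_\varphi\beta_k
  =\lambda\,\frac{\int_{k-1}^k\varphi(t)e^{\lambda z_t}\,\dd t}
                 {\int_{k-1}^ke^{\lambda z_t}\,\dd t}.
\]
Hence $\partial_\varphi l_0=\dot a_0(|\gamma_0|^2-1)$ and, for $k\ge1$,
\begin{equation}
  \partial_\varphi l_k=g_k(\varphi)\cdot\eta_k,\qquad
  g_k(\varphi)=\Bigl(\dot a_k,\,-\sqrt{r(c_k)/2}\,(\dot a_k-\dot a_{k-1})\Bigr)
  +\dot\beta_k\,w(c_k).
  \label{eq:path-score}
\end{equation}

The following identity supplies terms that can be subtracted from $S_n$ without
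changing the observed score. For $u\le t$, write
\[
  \mathcal E(u,t)=\exp\int_u^tb'(z_{t'})\,\dd t'\le e^{-d(t-u)/2}.
\]

\begin{lemma}[Terms with zero conditional mean]
\label{lem:ibp}
Let $\psi$ be adapted to the increments of $W$, with
$\E(\int\psi_u^2\,\dd u)^4<\infty$, and put
$\varphi(t)=\sigma\int_{-\infty}^t\psi_u\,\mathcal E(u,t)\,\dd u$. Let $F$ be
$1$, or $q_k$, or $\int\chi(t)z_t\,\dd t$ with $\chi$ deterministic, bounded
and compactly supported. For $\alpha$ large enough,
\begin{equation}
  \E\Bigl[F\Bigl(\int\psi\,\dd W-\partial_\varphi\log L\Bigr)
  -\partial_\varphi F\Bigm|Y\Bigr]=0.
  \label{eq:ibp}
\end{equation}
\end{lemma}

\begin{proof}
Under the Feller condition, which holds for $\alpha>1$, the square root of a
CIR process started at a fixed point belongs to the Malliavin space
$\mathbb D^{1,2}$ \cite{AlosEwald2008}. In our notation its derivative is
\begin{equation}
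  D_uz_t=\sigma\,\mathcal E(u,t)\mathbf 1_{\{u\le t\}}.
  \label{eq:malliavin}
\end{equation}
Since $b'\le-d/2$, the solution started from $0$ at time $-N$ differs from the
stationary one by at most $e^{-d(t+N)/2}|z_{-N}|$. Dominated convergence and
closedness of $D$ therefore give \eqref{eq:malliavin} for the stationary
solution.

For bounded measurable $f$, set $\Gamma=\int f(y)F(z,y)L(z,y)\,\dd y$. This is
a smooth function of finitely many variables $a_k$, $\beta_k$ and
$\int\chi z\,\dd t$. By Lemma~\ref{lem:texture}, $\Gamma$, its gradient in
these variables, and their Malliavin derivatives have finite fourth moments.
The chain rule, applied after truncation, gives $\Gamma\in\mathbb D^{1,2}$ and
$\int\psi_uD_u\Gamma\,\dd u=\partial_\varphi\Gamma$. The duality formula
$\E[\Gamma\int\psi\,\dd W]=\E\int\psi_uD_u\Gamma\,\dd u$
\cite[Section~1.3]{Nualart2006} now reads
\[
  \E\Bigl[f(Y)F\int\psi\,\dd W\Bigr]
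  =\E\bigl[f(Y)(\partial_\varphi F+F\,\partial_\varphi\log L)\bigr].
\]
As $f$ is arbitrary, \eqref{eq:ibp} follows.
\end{proof}

\section{Uniform resolution of the coupling}
\label{sec:uniform}

This section finds the order of the smallest detectable coupling. The relevant
quantity is
\begin{equation}
  \mathcal D_n(\lambda)=n\lambda^2\,
  \frac{\varepsilon^2+\lambda^2}{d+\varepsilon^2+\lambda^2}.
\end{equation}

\subsection{A finite-sample information bound}

\begin{theorem}[Uniform information bound]
\label{thm:uniform}
Fix $c=e^\beta>0$. There are $C$ and $\alpha_0$, depending only on $c$, such
that for all $n\ge1$, $\alpha\ge\alpha_0$, $0<d\le1$ and $|\lambda|\le1$,
\begin{equation}
  I_n^{\lambda\lambda}(\beta,\lambda)
  \le Cn\,\frac{\varepsilon^2+\lambda^2}{d+\varepsilon^2+\lambda^2},
  \qquad
  \|P^n_{\beta,\lambda}-P^n_{\beta,0}\|_{\rm TV}^2\le C\,\mathcal D_n(\lambda).
\end{equation}
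\end{theorem}

\begin{proof}
The terms of \eqref{eq:complete-score} are orthogonal, so
$I_n^{\lambda\lambda}\le\|S_n^\lambda\|_2^2\le Cn$. For the first inequality it
remains to prove the bound $Cn\delta^2/d$, where
$\delta=\varepsilon+|\lambda|$. By \eqref{eq:beta-expansion}, $S_n^\lambda$
differs from $\sum_k\bar z_kq_k$ by $O(\sqrt n\,|\lambda|)$, which is within
this bound.

The Clark--Ocone formula \cite[Section~1.3]{Nualart2006} gives
$\bar z_k=\int\psi^k\,\dd W$, where $\psi_u^k$ is the conditional expectation
of $D_u\bar z_k$ given the increments of $W$ up to time $u$. By
\eqref{eq:malliavin},
$0\le\psi_u^k\le C\sigma e^{-d(k-u)/2}\mathbf 1_{\{u\le k\}}$. The associated
direction $\varphi^k$ in Lemma~\ref{lem:ibp} therefore satisfies
\begin{equation}
  0\le\varphi^k(t)\le Ce^{-d|t-k|/2},
  \qquad
  g_j(\varphi^k)=O\bigl(\delta e^{-d|j-k|/2}\bigr).
  \label{eq:kernel-bound}
\end{equation}
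Apply Lemma~\ref{lem:ibp} with $F=q_k$, sum over $k$, and group the terms by
their larger time index. This gives
$\E[\sum_k\bar z_kq_k\mid Y]=\E[\sum_kM_k\mid Y]$, where
\[
  M_k=\bigl(\partial_{\varphi^k}q_k+q_k\,\partial_{\varphi^k}l_k\bigr)
  +q_k\sum_{0\le j<k}\partial_{\varphi^k}l_j
  +\eta_k\cdot\sum_{1\le j<k}g_k(\varphi^j)\,q_j.
\]

The first bracket equals
$e^{-l_k}\partial_{\varphi^k}\partial_{\beta_k}e^{l_k}$. It is centered given
$\cG_{k-1}$, because $e^{l_k}/\pi$ is a transition density for every value of
$(a_{k-1},a_k,\beta_k)$. The first and second derivatives of $l_k$ in these
three variables are bounded by polynomials in $|\xi_k|$, $|\gamma_{k-1}|$ and
$c_k^{\pm1}$, so the bracket is $O(\delta)$.

The two inner sums are $\cG_{k-1}$-measurable. Apart from the term
$\partial_{\varphi^k}l_0=O(\varepsilon)$, they are sums of martingale
differences with $\cX$-measurable coefficients. By \eqref{eq:kernel-bound} and
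Burkholder's inequality they are $O(\delta/\sqrt d)$. Thus the $M_k$ are
martingale differences with $\|M_k\|_2^2\le C\delta^2/d$, and the information
bound follows from conditional Jensen's inequality.

Finally, total variation is at most the $L^2$ distance between square-root
densities, which is at most
$\frac12|\int_0^\lambda I_n^{\lambda\lambda}(\beta,t)^{1/2}\,\dd t|$. The
information bound is increasing in $|t|$, which gives the second inequality.
\end{proof}

\subsection{A matching test}

As in \cite{ZhangWeinberger2022}, we average over one latent correlation time
before forming products. The two quadratures of $Y$ are independent given the
texture, and this removes any bias due to the coherence memory.

\begin{proposition}[Attainment of the bound]
\label{prop:test}
Fix $c>0$. There are $C$, $\alpha_0$ and $\lambda_0>0$ such that, for
$\alpha\ge\alpha_0$, $0<d\le1$ and $0<|\lambda|\le\lambda_0$, some test of
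$P^n_{\beta,0}$ against $P^n_{\beta,\lambda}$ has error probabilities summing to
at most $C/\mathcal D_n(\lambda)+C/(nd)$.
\end{proposition}

\begin{proof}
We may assume $nd\ge2$. The record then contains at least $nd/4$ blocks of
length $\ell=\lceil1/d\rceil$. Put
\[
  A_k=2(\re Y_k)^2-1,\qquad
  R_k=\frac\pi2\sign(\re Y_{k-1}\,\re Y_k)-\arcsin\rho,
\]
and define $R_k'$ like $R_k$ from the imaginary parts. The function
$\beta\mapsto\arcsin\exp(-e^\beta)$ has derivative $-c\sqrt r$ and a bounded
second derivative. The Gaussian arcsine law and Lemma~\ref{lem:texture} give
\[
  \E[A_k\mid\cX]=\varepsilon z_k+O(\varepsilon^2),\qquad
  \E[R_k\mid\cX]=\E[R_k'\mid\cX]=-c\sqrt r\,\lambda\bar z_k+O(\lambda^2).
\]

Let $\bar A,\bar R,\bar R'$ be the averages over one block. Given $\cX$, the
variable $\bar R'$ is independent of $(\bar A,\bar R)$. Within a block,
$\E z_tz_{t'}=e^{-d|t-t'|}+O(\varepsilon)\ge e^{-2}-C\varepsilon$. Hence, for
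large $\alpha_0$ and small $\lambda_0$,
\[
  |\E\bar A\bar R'|\ge\varepsilon|\lambda|/C,\qquad
  \E\bar R\bar R'\ge\lambda^2/C,
\]
while both means vanish under $P^n_{\beta,0}$. Under either hypothesis,
Lemma~\ref{lem:mixing}(b) gives $\bar A=O(\varepsilon+\sqrt d)$ and
$\bar R,\bar R'=O(|\lambda|+\sqrt d)$.

Let $\delta=\max(\varepsilon,|\lambda|)$. Average $\bar A\bar R'$ over the
blocks if $\delta=\varepsilon$, and average $\bar R\bar R'$ otherwise. By
Lemma~\ref{lem:mixing}(a), the variance of this statistic is at most
$C(\delta^2+d)(\lambda^2+d)/(nd)$. Threshold it halfway between its two means.
Chebyshev's inequality bounds the sum of the errors by
\[
  C\,\frac{(\delta^2+d)(\lambda^2+d)}{nd\,\delta^2\lambda^2}
  =C\Bigl(\frac{\delta^2+d}{n\delta^2\lambda^2}+\frac1{n\delta^2}
  +\frac1{nd}\Bigr).
\]
The first two terms are at most a constant times $1/\mathcal D_n(\lambda)$.
\end{proof}

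\subsection{Three detection scales}

Suppose that $nd\to\infty$. The ratio $\mathcal D_n(\lambda)/\lambda^2$
increases with $|\lambda|$, and $\mathcal D_n(\lambda_n^*)\asymp1$ for
\begin{equation}
  \boxed{
  \begin{array}{rcl}
    \alpha\ge\sqrt{n/d}&:&\lambda_n^*=(d/n)^{1/4},\\[1mm]
    1/d\le\alpha\le\sqrt{n/d}&:&\lambda_n^*=(\alpha d/n)^{1/2},\\[1mm]
    \alpha_0\le\alpha\le1/d&:&\lambda_n^*=n^{-1/2}.
  \end{array}}
  \label{eq:three-scales}
\end{equation}
Couplings with $|\lambda|\ll\lambda_n^*$ are asymptotically indistinguishable
from zero. Couplings with $\lambda_n^*\ll|\lambda|\le\lambda_0$ are detected
with vanishing error. At fixed $d$, the first two lines recover the scales of
\cite{CD}. In general, the transition between them occurs at
$\tau_n\asymp\sqrt d$. We now determine the constant in the third line.

\section{Fisher information in the slow-texture layer}
\label{sec:layer}

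\subsection{Layer coordinates}

Fix $c=e^\beta$ and write $w=w(c)=(w_1,w_2)$. Throughout this section,
\begin{equation}
  \varepsilon_n\to0,\qquad d_n\to0,\qquad nd_n\to\infty,\qquad
  \lambda_n=O(\sqrt{d_n}).
  \label{eq:layer}
\end{equation}
The texture enters the two components of $\eta_k$ through the nonzero vector
\begin{equation}
  v_n=\frac{(\varepsilon_n,0)+\lambda_nw}{\sqrt{d_n}}.
\end{equation}
We assume, as is always true along a subsequence, that
\begin{equation}
  \mathbf u_n=\frac{v_n}{|v_n|}\to\mathbf u,\qquad
  (1+2|v_n|^2)^{-1/2}\to\theta\in[0,1].
  \label{eq:layer-limits}
\end{equation}
The case $\theta=0$, in which $\alpha_nd_n\to0$ at an arbitrary speed, is
allowed. Let $\mathbf u^\perp$ be the rotation of $\mathbf u$ by a right angle,
and put $w_\parallel=w\cdot\mathbf u$ and $w_\perp=w\cdot\mathbf u^\perp$. The
limiting information matrix will be
\begin{equation}
  \mathsf I=
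  \begin{pmatrix}
    w_\perp^2+w_\parallel^2\theta^2&0\\
    0&w_\perp^2(1-\theta)+w_\parallel^2\,\theta(1-\theta^2)
  \end{pmatrix}.
  \label{eq:layer-information}
\end{equation}
For $h=(h_\beta,h_\lambda)$, let $P_{n,h}$ be the observed law at
$(\beta,\lambda_n)+h/\sqrt n$. Its score in $h$ is
$\Delta_{n,h}=n^{-1/2}\E_h[S_n\mid Y]$. We drop the index $n$ from
$\varepsilon$ and $d$.

\subsection{Block variables and their Gaussian limit}

Fix $T\ge1$ and an integer $J$, and cut the record into blocks of length
$\ell=\lceil T/d\rceil$. Let
\[
  \omega_j=\frac{\pi j}T,\qquad
  e_j(u)=\sqrt{2/T}\,\sin(\omega_ju),\qquad
  \varphi_j(t)=e_j(Tt/\ell)\,\mathbf 1_{[0,\ell]}(t).
\]
The observable counterpart of $\eta_k$ is
\[
  \eta_k^Y=\bigl(|\xi_k^Y|^2-1,\,-\sqrt2\,\re(\overline{\xi_k^Y}\,Y_{k-1})\bigr),
  \qquad
  \xi_k^Y=\frac{Y_k-\rho Y_{k-1}}{\sqrt{1-\rho^2}}.
\]
On the first block define, for $1\le j\le J$,
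\begin{align*}
  Z_j&=\frac T\ell\int\varphi_j(t)z_t\,\dd t,&
  \Pi_j&=\frac1\sigma\int\bigl(\varphi_j'(t)-b'(z_t)\varphi_j(t)\bigr)\dd W_t,\\
  B_j&=\sqrt d\sum_{k=1}^\ell\varphi_j(k)\eta_k,&
  X_j&=\sqrt d\sum_{k=1}^\ell\varphi_j(k)\eta_k^Y,\\
  N_j&=\Pi_j-\partial_{\varphi_j}\log L,&
  \mathsf S&=\sqrt d\sum_{k=1}^\ell(1,\partial_\lambda\beta_k)q_k.
\end{align*}
Each of these depends only on $(x,\gamma)$ within the block, since $\varphi_j$
vanishes at both ends. A superscript $(i)$ denotes the shift to block $i$.

For $\psi=(\varphi_j'-b'(z)\varphi_j)/\sigma$ one has
$\sigma\psi_u\mathcal E(u,t)=\partial_u[\varphi_j(u)\mathcal E(u,t)]$, so the
direction in Lemma~\ref{lem:ibp} is $\varphi_j$ itself. Since
$\partial_{\varphi_j}Z_j=1$, we obtain the exact identities
\begin{equation}
  \E_h[N_j\mid Y]=0,\qquad \E_h[N_jZ_j-1\mid Y]=0.
  \label{eq:null-identities}
\end{equation}

To cover bounded and unbounded $v_n$ together, set
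$\nu_n=(1+|v_n|^2)^{-1/2}$. Then $\nu_n\to\nu$ and $\nu_n|v_n|\to s$, with
$\nu^2+s^2=1$ and $\theta^2=\nu^2/(\nu^2+2s^2)$. Put
\[
  \hat X_j=\nu_n\,\mathbf u_n\cdot X_j,\qquad
  X_j^\perp=\mathbf u_n^\perp\cdot X_j,\qquad
  \hat N_j=\nu_nN_j.
\]
The first two are statistics that do not depend on $h$. Write also
$B_j^\parallel=\mathbf u\cdot B_j$ and $B_j^\perp=\mathbf u^\perp\cdot B_j$.

\begin{lemma}[Block limit]
\label{lem:block}
Let $(h_n)$ be bounded. At the local parameter $h_n$,
\begin{equation}
  \hat X_j=sZ_j+\nu B_j^\parallel+o(1),\quad
  X_j^\perp=B_j^\perp+o(1),\quad
  \hat N_j=\nu\Pi_j-sB_j^\parallel+o(1).
  \label{eq:block-relations}
\end{equation}
The variables $Z_j,\Pi_j,B_j,\mathsf S$ converge in law and in moments, jointly
over any fixed number of blocks. On the first block their respective limits are
\[
  \int_0^Te_jZ\,\dd u,\quad
  \frac1{\sqrt2}\int_0^T(e_j'+e_j)\,\dd\widetilde W,\quad
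  \int_0^Te_j\,\dd B,\quad
  \int_0^T(1,Z)\,w\cdot\dd B.
\]
Here $Z$ is the stationary solution of
$\dd Z=-Z\,\dd u+\sqrt2\,\dd\widetilde W$, and $B$ is an independent standard
planar Brownian motion. The limits on the other blocks are the time shifts of
these variables.
\end{lemma}

The proof is in Appendix~\ref{app:block}. We refer to $(Z,\widetilde W,B)$ as
the Gaussian system and use the same symbols for the limiting block variables.
In that system \eqref{eq:block-relations} holds without remainders.

\subsection{An observable approximation of the score}

\begin{proposition}[Approximation of the observed score]
\label{prop:score}
Under \eqref{eq:layer} and \eqref{eq:layer-limits}, there are
$\mathbb R^2$-valued statistics $G_n$ such that, uniformly for $h$ in bounded
sets,
\begin{equation}
  \E_h\bigl|\Delta_{n,h}-(G_n-\E_hG_n)\bigr|^2\to0,
  \qquad
  \Cov_h(G_n)\to\mathsf I.
  \label{eq:score-approximation}
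\end{equation}
\end{proposition}

\begin{proof}
Set
\[
  f_j=\frac2{1+\omega_j^2},\qquad
  K_j=\frac1{\nu^2+s^2f_j},\qquad
  \iota_j=\int_0^Te_j\,\dd u.
\]
With all sums over $1\le j\le J$, define $G=(G^\beta,G^\lambda)$ and
$\cN=(\cN^\beta,\cN^\lambda)$ by
\begin{align*}
  G^\beta&=\sum\iota_j\bigl(w_\perp X_j^\perp+w_\parallel\nu K_j\hat X_j\bigr),\\
  G^\lambda&=\sum sK_jf_j\bigl[w_\perp\hat X_jX_j^\perp
     +w_\parallel\nu(K_j\hat X_j^2-1)\bigr],\\
  \cN^\beta&=-w_\parallel s\sum\iota_jK_jf_j\hat N_j,\\
  \cN^\lambda&=\sum K_jf_j\bigl[w_\perp\nu\hat N_jX_j^\perp
     +w_\parallel\nu^2K_j\hat N_j\hat X_j
     -w_\parallel s(\hat N_jZ_j-\nu_n)\bigr].
\end{align*}
The vector $G$ is observable, and $\E_h[\cN\mid Y]=0$ by
\eqref{eq:null-identities}. Let $\widetilde G$ be obtained from $G$ by
replacing $\hat X_j$ with $\widetilde X_j=sf_j\Pi_j+\nu B_j^\parallel$. The
first three steps take place in the Gaussian system, where $\nu_n$ is replaced
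by $\nu$.

\emph{Step 1: separating the endpoints.}
Let
\[
  m(u)=\frac{Z(0)\sinh(T-u)+Z(T)\sinh u}{\sinh T},\qquad
  m_j=\int_0^Te_jm\,\dd u.
\]
Since $m''=m$ and $e_j''=-\omega_j^2e_j$, integration by parts gives
$m_j=-\frac12f_j[e_j'Z]_0^T$ and $\Pi_j=Z_j/f_j+\frac12[e_j'Z]_0^T$. Hence
\begin{equation}
  \zeta_j:=f_j\Pi_j=Z_j-m_j.
  \label{eq:bridge}
\end{equation}
On $[0,T]$, the functions $e_j'+e_j$ are orthogonal to each other and to $e^u$.
Thus the variables $\zeta_j\sim N(0,f_j)$ are independent across $j$ and across
blocks, and they are independent of $B$ and of the values of $Z$ at the block
endpoints.

Put $Z_*=|Z(0)|+|Z(T)|$. We have $|m(u)|\le|Z(0)|e^{-u}+|Z(T)|e^{u-T}$.
Moreover, $|m_j|\le f_j\omega_j(2T)^{-1/2}Z_*$,
$|\iota_j|\le2\sqrt{2/T}/\omega_j$ and $\sum f_j\le T$. It follows that
\begin{equation}
  \sum m_j^2\le Z_*^2,\qquad \sum|\iota_jm_j|\le2Z_*.
  \label{eq:boundary}
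\end{equation}

\emph{Step 2: splitting the complete score.}
Solving \eqref{eq:block-relations} and \eqref{eq:bridge} gives
\begin{equation}
  Z_j=K_j\bigl(sf_j\hat X_j+\nu f_j\hat N_j+\nu^2m_j\bigr),\qquad
  B_j^\parallel=K_j\bigl(\nu\hat X_j-sf_j\hat N_j-\nu sm_j\bigr).
  \label{eq:inversion}
\end{equation}
Multiply the second identity by $Z_j$, and use the first in the product
$Z_j\hat X_j$. This yields
\begin{align*}
  Z_jB_j^\parallel={}&\nu sK_jf_j(K_j\hat X_j^2-1)
  +\nu^2K_j^2f_j\hat N_j\hat X_j-sK_jf_j(\hat N_jZ_j-\nu)\\
  &+\nu K_jm_j(\nu^2K_j\hat X_j-sZ_j).
\end{align*}
Write $\mathsf S_J=\sum(\iota_j,Z_j)\,w\cdot B_j$. Expanding $Z_jB_j^\perp$ by
the first identity of \eqref{eq:inversion}, and using
$\hat X_j=\widetilde X_j+sm_j$, we obtain
\begin{align*}
  (\mathsf S_J-G-\cN)^\beta&=-(G-\widetilde G)^\beta
     =-w_\parallel s\sum\nu K_j\,\iota_jm_j,\\
  (\mathsf S_J-G-\cN)^\lambda&=\sum\nu K_jm_j
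     \bigl[w_\perp\nu B_j^\perp+w_\parallel(\nu^2K_j\hat X_j-sZ_j)\bigr],\\
  (G-\widetilde G)^\lambda&=\sum s^2K_jf_j\,m_j
     \bigl[w_\perp B_j^\perp+w_\parallel\nu K_j(2\widetilde X_j+sm_j)\bigr].
\end{align*}

Now $s^2K_jf_j\le1$. Also $\nu K_j\le1/\nu$ if $\nu>0$, and $\nu K_j=0$ if
$\nu=0$. Each right-hand side is therefore a sum, with uniformly bounded
coefficients, of terms $\iota_jm_j$, $m_j^2$, $m_j\zeta_j$,
$m_jB_j^\parallel$ and $m_jB_j^\perp$. The first two types are controlled by
\eqref{eq:boundary}. Given the endpoints, the sums of the last three types are
centered Gaussian with variance at most $CZ_*^2$.

Since $Z$ and $B$ are independent, Parseval's identity gives
$\mathsf S_J\to\mathsf S$ in $L^4$ as $J\to\infty$. Choose $J=J(T)\ge T^2$ so
that $\|\mathsf S-\mathsf S_J\|_4\le1$. Then
\begin{equation}
  \|\mathsf S-G-\cN\|_4+\|G-\widetilde G\|_4\le C_1,
  \label{eq:block-error}
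\end{equation}
with $C_1$ independent of $T$.

\emph{Step 3: the covariance of the main term.}
The vectors $\widetilde G^{(i)}$ are independent and centered. Within a block,
the variables $\widetilde X_j\sim N(0,1/K_j)$ and $B_j^\perp\sim N(0,1)$ are
all independent. The two components of $\widetilde G$ are uncorrelated by
parity, and
\begin{align*}
  \Var\widetilde G^\beta&=\sum\iota_j^2\bigl(w_\perp^2+w_\parallel^2\nu^2K_j\bigr),\\
  \Var\widetilde G^\lambda&=\sum\bigl(w_\perp^2s^2K_jf_j^2
      +2w_\parallel^2\nu^2s^2K_j^2f_j^2\bigr).
\end{align*}
The weights $\iota_j^2/T$ equal $8/(\pi j)^2$ for odd $j$ and vanish for even
$j$, so their total mass tends to one. Also $\nu^2K_j\le1$, and
$\nu^2K_j\to\theta^2$ for fixed $j$ as $T\to\infty$. Hence
$T^{-1}\Var\widetilde G^\beta\to\mathsf I_{\beta\beta}$.

If $\nu>0$, put $F_\theta(\omega)=2/(\theta^{-2}+\omega^2)$. Then
$f_j=F_1(\omega_j)$ and $\nu^2K_jf_j=F_\theta(\omega_j)$. Riemann summation
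gives
\[
  \frac1T\Var\widetilde G^\lambda\to
  \frac1\pi\int_0^\infty\bigl[w_\perp^2(F_1-F_\theta)
  +w_\parallel^2(\theta^{-2}-1)F_\theta^2\bigr]\,\dd\omega
  =\mathsf I_{\lambda\lambda},
\]
because $\int_0^\infty F_\theta=\pi\theta$ and
$\int_0^\infty F_\theta^2=\pi\theta^3$. If $\nu=0$, then $\theta=0$ and the
summand is $w_\perp^2f_j$, which gives the same formula. Thus
\begin{equation}
  T^{-1}\Cov(\widetilde G)\to\mathsf I\qquad(T\to\infty).
  \label{eq:block-covariance}
\end{equation}

\emph{Step 4: summing the blocks.}
Return to the CIR--OU model, with $T$ fixed and $(h_n)$ bounded. There are
$M=\lfloor n/\ell\rfloor\to\infty$ complete blocks, and $M/(nd)\to1/T$. For any
block variable $F$, Lemma~\ref{lem:mixing}(a) gives
\begin{equation}
  |\Cov(F^{(i)},F^{(i')})|\le C(1+|i-i'|)^{-2}\|F\|_4^2,
  \label{eq:block-mixing}
\end{equation}
with $C$ independent of $T$. Put $G_n^T=(nd)^{-1/2}\sum_iG^{(i)}$.

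The last incomplete block contributes $O(\sqrt{\ell/n})=o(1)$ to
$n^{-1/2}S_n$. Since $\cN$ has zero conditional mean,
\[
  \Delta_{n,h_n}-G_n^T
  =\E_{h_n}\Bigl[(nd)^{-1/2}\sum_i(\mathsf S-G-\cN)^{(i)}\Bigm|Y\Bigr]+o(1).
\]
Conditional expectation does not increase variance, and the score is centered.
Lemma~\ref{lem:block}, \eqref{eq:block-error} and \eqref{eq:block-mixing}
therefore give
\[
  \limsup_n\E_{h_n}\bigl|\Delta_{n,h_n}-(G_n^T-\E_{h_n}G_n^T)\bigr|^2\le C/T.
\]
In the same way, each component of $(nd)^{-1/2}\sum_i(G-\widetilde G)^{(i)}$
has asymptotic variance at most $C/T$. By dominated convergence over the lags,
the covariance of $(nd)^{-1/2}\sum_i\widetilde G^{(i)}$ tends to the matrix
$T^{-1}\Cov(\widetilde G)$ of the Gaussian system. In view of
\eqref{eq:block-covariance},
$\limsup_n\|\Cov_{h_n}(G_n^T)-\mathsf I\|$ is bounded by a quantity tending to
zero as $T\to\infty$.

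These bounds are the same for every bounded sequence $(h_n)$. They therefore
hold for the suprema over $|h|\le T$. Taking $G_n=G_n^{T_n}$, with
$T_n\to\infty$ slowly enough, proves \eqref{eq:score-approximation}.
\end{proof}

\subsection{Local asymptotic normality}

\begin{theorem}[LAN in the slow-texture layer]
\label{thm:LAN}
Fix $c>0$ and assume \eqref{eq:layer} and \eqref{eq:layer-limits}. Then
$n^{-1}I_n(\beta,\lambda_n)\to\mathsf I$, the matrix in
\eqref{eq:layer-information}. Moreover, there are statistics $G_n$ such that,
for every $h\in\mathbb R^2$ and under $P_{n,0}$,
\begin{equation}
  \log\frac{\dd P_{n,h}}{\dd P_{n,0}}
  =h\cdot G_n-\frac12h\cdot\mathsf Ih+o_P(1),
  \qquad
  G_n\Longrightarrow N(0,\mathsf I).
  \label{eq:LAN}
\end{equation}
They satisfy $\E_hG_n\to\mathsf Ih$ and $\Cov_h(G_n)\to\mathsf I$, uniformly
for bounded $h$.
\end{theorem}

\begin{proof}
The convergence of the Fisher matrix follows from
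\eqref{eq:score-approximation} at $h=0$. Center $G_n$ so that $\E_0G_n=0$, and
let $p_h>0$ be the density of $P_{n,h}$. By Fubini's theorem,
$t\mapsto p_{th}(y)$ is absolutely continuous for almost every $y$, with
derivative $(h\cdot\Delta_{n,th})p_{th}$. Consequently,
\[
  \E_hG_n=\int_0^1\Cov_{th}(G_n,h\cdot\Delta_{n,th})\,\dd t\to\mathsf Ih.
\]
Thus $\Delta_{n,h}=G_n-\mathsf Ih+R_{n,h}$, with $\E_h|R_{n,h}|^2\to0$
uniformly for bounded $h$.

Put $\Lambda_t=th\cdot G_n-\frac12t^2h\cdot\mathsf Ih$. Then
\[
  \frac{\dd}{\dd t}\bigl(\sqrt{p_{th}}\,e^{-\Lambda_t/2}\bigr)
  =\frac12(h\cdot R_{n,th})\sqrt{p_{th}}\,e^{-\Lambda_t/2}.
\]
On the event $E=\{|G_n|\le K\}$, the exponent $\Lambda_t$ is bounded for
$0\le t\le1$. Integration in $t$ gives
\begin{equation}
  \bigl\|(\sqrt{p_h}-\sqrt{p_0}\,e^{\Lambda_1/2})\mathbf 1_E\bigr\|_{L^2}\to0.
  \label{eq:tilting}
\end{equation}
By Chebyshev's inequality, $P_{n,0}(E^c)+P_{n,h}(E^c)\le C_h/K^2$ for large
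$n$. The expansion in \eqref{eq:LAN} follows.

Equation \eqref{eq:tilting} also gives
$\E_0[e^{\Lambda_1}\mathbf 1_E]=P_{n,h}(E)+o(1)$. Let $G_\infty$ be any weak
limit point of the tight sequence $G_n$ under $P_{n,0}$. Letting $K\to\infty$
through continuity points of the law of $|G_\infty|$, we obtain
$\E e^{h\cdot G_\infty}=e^{h\cdot\mathsf Ih/2}$ for every $h$. Hence
$G_\infty\sim N(0,\mathsf I)$.
\end{proof}

The two terms of $\mathsf I_{\lambda\lambda}$ have different origins. Changing
$\lambda$ rotates $v_n$ and also changes its length. The rotation contributes
$w_\perp^2(1-\theta)$, which increases with $|v_n|$. The change of length
contributes $w_\parallel^2\theta(1-\theta^2)$, which agrees with the
information on the gain of a scalar Kalman--Bucy model in \cite{Kutoyants2023}.
This second term vanishes for large $|v_n|$ as well as for small $|v_n|$.

When $|v_n|$ is small, the formula for $\mathsf I_{\lambda\lambda}$, evaluated
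at $v_n$, expands as
\begin{equation}
  \frac1d\Bigl[\varepsilon^2w_2^2
  +2\bigl(\varepsilon w_1+\lambda_n|w|^2\bigr)^2\Bigr]+O(|v_n|^4).
\end{equation}
The leading term is a positive definite quadratic form in
$(\varepsilon,\lambda_n)$, as the two-jet score
$\varepsilon J_-+\lambda J_+$ of \cite{CD} predicts. Formula
\eqref{eq:layer-information} is its resummation across the layer.

\section{The optimal texture time scale}
\label{sec:optimum}

\subsection{A sharp bound over all relaxation rates}

We now work at $\lambda_n=0$. Let $\cI(\kappa)$ be defined by
\eqref{eq:intro-information}, with $\cI(\infty)=0$, and let $\kappa_*$ be given
by \eqref{eq:intro-optimum}. Set
\begin{equation}
  \cI_*=2c^2r\Bigl[1+\frac{2\,(2r-1)_+^{3/2}}{3\sqrt{6r}}\Bigr].
\end{equation}
The local minimax risk, with $\beta$ as a nuisance parameter, is
\[
  \mathcal R_n(H)=\inf_{\hat\lambda}\sup_{|h|\le H}
  \E_h\bigl(\sqrt n\,\hat\lambda-h_\lambda\bigr)^2.
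\]

\begin{theorem}[Best attainable information]
\label{thm:optimum}
Fix $c>0$. Let $\alpha_n\to\infty$, $0<d_n\le1$ and $nd_n\to\infty$.
\begin{enumerate}
\item[\emph{(i)}] One has
$\limsup_nn^{-1}I_n^{\lambda\lambda}(\beta,0)\le\cI_*$. The sequence
$n^{-1}I_n^{\lambda\lambda}(\beta,0)$ converges to $\cI_*$ if and only if
$\alpha_nd_n\to\kappa_*$.
\item[\emph{(ii)}] One has
$\lim_{H\to\infty}\liminf_n\mathcal R_n(H)\ge1/\cI_*$. The same bound holds
when $\beta$ is known.
\item[\emph{(iii)}] If $\alpha_nd_n\to\kappa\in[0,\infty)$, then
\[
  \lim_{H\to\infty}\liminf_n\mathcal R_n(H)
  =\lim_{H\to\infty}\limsup_n\mathcal R_n(H)=\frac1{\cI(\kappa)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\lambda_n'=O(n^{-1/2})$, so that $\lambda_n'=o(\sqrt{d_n})$, and pass to a
subsequence along which $\alpha_nd_n\to\kappa\in[0,\infty]$. If
$\kappa=\infty$, Theorem~\ref{thm:uniform} gives
$n^{-1}I_n^{\lambda\lambda}(\beta,\lambda_n')\to0$. If $\kappa<\infty$, then
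$d_n\to0$, and Theorem~\ref{thm:LAN} applies with
\[
  \mathbf u=(1,0),\qquad \theta^2=\frac\kappa{\kappa+2},\qquad
  w_\parallel^2=4c^2r^2,\qquad w_\perp^2=2c^2r.
\]
In both cases,
\begin{equation}
  n^{-1}I_n^{\lambda\lambda}(\beta,\lambda_n')\to\cI(\kappa)
  =2c^2r\bigl[1+(2r-1)\theta-2r\theta^3\bigr].
  \label{eq:cubic}
\end{equation}
The cubic has a unique maximum on $[0,1]$, at $\theta^2=(2r-1)_+/(6r)$, and the
corresponding value of \eqref{eq:cubic} is $\cI_*$. At this point
\[
  \kappa=\frac{2\theta^2}{1-\theta^2}=\frac{2(2r-1)_+}{4r+1}=\kappa_*.
\]
This proves (i).

Apply the van Trees inequality \cite{GillLevit1995} with $h_\beta=0$ and the
prior density $H^{-1}\cos^2(\pi h_\lambda/2H)$ on $[-H,H]$, whose Fisher
information is $\pi^2/H^2$. It gives
\[
  \mathcal R_n(H)\ge
  \Bigl(\sup_{|\lambda|\le H/\sqrt n}n^{-1}I_n^{\lambda\lambda}(\beta,\lambda)
  +\frac{\pi^2}{H^2}\Bigr)^{-1}.
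\]
Since $\lambda_n'$ was arbitrary in \eqref{eq:cubic}, we obtain (ii) and the
lower bound in (iii). For the upper bound, take
$\hat\lambda=G_n^\lambda/(\sqrt n\,\cI(\kappa))$. The matrix $\mathsf I$ is
diagonal, so by Theorem~\ref{thm:LAN} the variable $\sqrt n\,\hat\lambda$ has
mean $h_\lambda+o(1)$ and variance $1/\cI(\kappa)+o(1)$, uniformly for
$|h|\le H$.
\end{proof}

The same constant governs recovery of the sign. Under the assumptions of (iii),
LAN shows that the smallest average error in deciding between
$\lambda=t/\sqrt n$ and $\lambda=-t/\sqrt n$ tends to
$\Phi(-|t|\sqrt{\cI(\kappa)})$, where $\Phi$ is the standard normal
distribution function.

\subsection{Loss of information beyond the optimum}

The optimum is interior exactly when $\rho^2>1/3$, that is, when
$B_0\Delta t<\log3$. In that case $\cI$ is strictly increasing on
$[0,\kappa_*]$. Since $\alpha d=d/\varepsilon^2$, increasing the
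symmetry-breaking amplitude $\varepsilon$ in this range lowers the information
on $\lambda$.

The reason can be read from \eqref{eq:path-score}. A change of coupling alters
the innovation variance in proportion to $z$, and so does a rescaling of the
latent path. When $\varepsilon^2/d$ is large, a very small rescaling is enough
to imitate this effect. Only the second component of $\eta_k$ then remains
informative, and it contributes $\cI(0)=w_2^2$.

For $\rho=0.9$, the formulas give $\kappa_*\approx0.83$ and
$\cI_*\approx3.7\,\cI(0)$. If the texture were observed, the limiting
information would be $|w|^2$. The ratio $\cI_*/|w|^2$ is strictly below one for
every $c>0$, and it is about $0.39$ in this example.

\section{Conclusion}
\label{sec:conclusion}

At a fixed coherence rate, and over a record containing many texture
correlation times, slowing a weak texture improves the local scales of the
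CIR--OU unfolding according to \eqref{eq:three-scales}. The improvement in rate
ends at $\alpha d\asymp1$, where the signed experiment is regular at rate
$\sqrt n$. The improvement in the constant ends at $\alpha d\to\kappa_*$, where
the local minimax risk reaches its smallest possible value $1/\cI_*$.

The exact constants require $nd\to\infty$ and couplings of order at most
$\sqrt d$. When $\alpha d\to\infty$, we obtain the order of the detection
threshold but not its constant. The estimator attaining the bound is local,
since it uses $\alpha$, $d$ and the base value of $\beta$. The lower bounds
remain valid when these are unknown. The high-frequency limit $c\to0$, in which
quadratic variation carries information on the texture \cite{CDobservability},
is not covered.

\appendix

\section{Moment and decorrelation estimates}
\label{app:moments}

\subsection{Proof of Lemma~\ref{lem:texture}}

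The Gamma law gives $x_t^{\pm1}=O(1)$ and
$\E\sqrt{x_0}=1-\varepsilon^2/8+O(\varepsilon^4)$. Hence
$\varsigma=\frac\varepsilon2(1+O(\varepsilon^2))$. By It\^o's formula,
\[
  \sigma^2=\frac{d\varepsilon^2}{2\varsigma^2},\qquad
  b(z)=\frac d{2\varsigma}\Bigl(\frac{1-\varepsilon^2/2}{\sqrt x}-\sqrt x\Bigr),
  \qquad
  b'(z)=-\frac d2\Bigl(1+\frac{1-\varepsilon^2/2}x\Bigr).
\]
The stationary log-density of $z$ has second derivative $2b'/\sigma^2\le-1/3$
for large $\alpha$. The centered variable $z_t$ is therefore uniformly
sub-Gaussian. This gives $e^{\pm z_t}=O(1)$ and, by Jensen's inequality,
$c_k^{\pm1}=O(1)$. For these two bounds the threshold on $\alpha$ does not
depend on $p$.

Substituting $\sqrt{x_t}=1+\varepsilon z_t/2+O(\varepsilon^2)$ gives the stated
expansions of $x_t$ and $b'(z_t)$, as well as $b(z_t)=-dz_t+O(d\varepsilon)$.
The bound on the increments of $z$ follows from $b(z_t)=O(d)$ and
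$\sigma=O(\sqrt d)$. Moreover,
\[
  z_t-z_t^0=\int_{-\infty}^te^{-d(t-u)}
  \bigl[(b(z_u)+dz_u)\,\dd u+(\sigma-\sqrt{2d})\,\dd W_u\bigr]=O(\varepsilon).
\]
Finally, $\partial_\lambda\beta_k=\bar z_k$ at $\lambda=0$. The second
derivative $\partial_\lambda^2\beta_k$ is a difference of two exponentially
tilted variances. It is bounded in absolute value by
$C+\sup_{[k-1,k]}z_t^2=O(1)$, which proves \eqref{eq:beta-expansion}.
\qed

\subsection{Proof of Lemma~\ref{lem:mixing}}

For every integer $N\ge1$, the inequality $e^{-y}\le N!\,y^{-N}$ and Jensen's
inequality give
$\rho_{j+1}\cdots\rho_{j+m}\le N!\,m^{-N-1}\sum_{k=j+1}^{j+m}c_k^{-N}$. Hence
\begin{equation}
  \|\rho_{j+1}\cdots\rho_{j+m}\|_4\le C_N(1+m)^{-N}.
  \label{eq:product-bound}
\end{equation}
Given $\cX$, the sequence $\gamma$ is a Gaussian Markov chain with standard
marginals. By the Markov property and Mehler's formula, the conditional maximal
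correlation between $(\gamma_k)_{k\le j}$ and $(\gamma_k)_{k\ge j+m}$ is
$\rho_{j+1}\cdots\rho_{j+m}$.

For (a), H\"older's inequality and \eqref{eq:product-bound} bound
$|\E\Cov(F,F'\mid\cX)|$ by $C(1+m)^{-2}\|F\|_4\|F'\|_4$. The conditional means
$\E[F\mid\cX]$ and $\E[F'\mid\cX]$ depend only on the texture up to time $j$
and from time $j+m$ onward, respectively. The CIR process is reversible with
spectral gap $d$, so their covariance is at most $e^{-dm}\|F\|_2\|F'\|_2$ in
absolute value.

For (b), the maximal correlation bound and \eqref{eq:product-bound} give
\[
  \|\E[F_k\mid\cG_{k-m}]\|_2\le C_N(1+m)^{-N}\|F_k\|_4.
\]
Take $N\ge2(p-1)$ and interpolate with the contraction of conditional
expectation in $L^{2p}$. This yields
$\|\E[F_k\mid\cG_{k-m}]\|_p\le C_p(1+m)^{-2}\|F_k\|_{2p}$. Now write
\[
  F_k=\sum_{m\ge0}\bigl(\E[F_k\mid\cG_{k-m}]-\E[F_k\mid\cG_{k-m-1}]\bigr).
\]
For fixed $m$, the summands are martingale differences in $k$. Apply
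Burkholder's inequality and sum over $m$.
\qed

\section{The Gaussian block limit}
\label{app:block}

This appendix proves Lemma~\ref{lem:block}. Here $T$ and $J$ are fixed, and the
remainders may depend on them. Since $nd\to\infty$, the true parameter is
$(\beta,\lambda_n)+o(\sqrt d)$. Lemma~\ref{lem:texture} then gives
\begin{equation}
  \rho-\rho_k=c\rho\lambda_nz_k+o(\sqrt d),\qquad
  w(c_k)=w+o(1),\qquad
  \partial_\lambda\beta_k=z_k+o(1).
  \label{eq:local-expansions}
\end{equation}
By \eqref{eq:layer}, the second coordinate of $v_n$ is bounded and
$\varepsilon/\sqrt d\le|v_n|+C$.

\subsection{The linear relations}

In \eqref{eq:path-score} with $\varphi=\varphi_j$, one has
\[
  \dot a_k=\varepsilon\varphi_j(k)+O(\varepsilon^2),\qquad
  \dot a_k-\dot a_{k-1}=O(\varepsilon d+\varepsilon^2),\qquad
  \dot\beta_k=\lambda_n\varphi_j(k)+o(\sqrt d).
\]
Thus $g_k(\varphi_j)=\sqrt d\,\varphi_j(k)v_n+o(\varepsilon+\sqrt d)$.
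Burkholder's inequality over the $\ell=O(1/d)$ terms gives
\[
  \partial_{\varphi_j}\log L=v_n\cdot B_j+o(1+|v_n|).
\]
Multiplication by $\nu_n$ proves the relation for $\hat N_j$.

Next, $\eta_k^Y-\eta_k=o(1)$, because $x_k=1+o(1)$ and $\rho_k=\rho+o(1)$.
Apply Lemma~\ref{lem:mixing}(b) to the conditionally centered part of
$\varphi_j(k)(\eta_k^Y-\eta_k)$. This gives
\[
  X_j=B_j+\sqrt d\sum_k\varphi_j(k)\,\E[\eta_k^Y\mid\cX]+o(1).
\]
The conditional mean is explicit:
\[
  \E[\eta_k^Y\mid\cX]=\Biggl(
  \frac{x_k+\rho^2x_{k-1}-2\rho\rho_k\sqrt{x_kx_{k-1}}}{1-\rho^2}-1,\;
  \frac{\sqrt2\,(\rho x_{k-1}-\rho_k\sqrt{x_kx_{k-1}})}{\sqrt{1-\rho^2}}
  \Biggr).
\]
Replacing $x_{k-1}$ by $x_k$ costs $O(\varepsilon\sqrt d)=o(\sqrt d)$. By
\eqref{eq:local-expansions}, the two coordinates then become
\[
  (\varepsilon+\lambda_nw_1)z_k+O(\varepsilon^2)+o(\sqrt d)
  \qquad\text{and}\qquad
  \lambda_nw_2z_k+o(\sqrt d).
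\]
Since $d\sum_k\varphi_j(k)z_k=Z_j+o(1)$, we conclude that
\begin{equation}
  X_j=v_nZ_j+B_j+\bigl(o(1+|v_n|),\,o(1)\bigr).
  \label{eq:X-expansion}
\end{equation}
Taking the scalar product with $\nu_n\mathbf u_n$ proves the relation for
$\hat X_j$. The first coordinate of $\mathbf u_n^\perp$ is $O(1/(1+|v_n|))$,
because the second coordinate of $v_n$ is bounded. Taking the scalar product of
\eqref{eq:X-expansion} with $\mathbf u_n^\perp$ therefore proves the relation
for $X_j^\perp$, including when $|v_n|\to\infty$.

\subsection{Convergence in law and in moments}

Let $\gamma^0$ be the stationary solution of the recursion in
\eqref{eq:model} with the same $\xi_k$ and with $\rho_k$ replaced by $\rho$.
Subtracting the two recursions gives
$\gamma_k-\gamma_k^0=\rho(\gamma_{k-1}-\gamma_{k-1}^0)+o(1)$. By stationarity,
$\gamma_k=\gamma_k^0+o(1)$. Define $\eta_k^0$ by \eqref{eq:eta-w} with
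$\gamma^0$ in place of $\gamma$, and put
\[
  Z(u)=z^0_{u/d},\qquad \widetilde W_u=\sqrt d\,W_{u/d}.
\]

By Lemma~\ref{lem:texture} and $d\ell\to T$, the variables $Z_j$ and $\Pi_j$
differ by $o(1)$ from the stated functionals of $(Z,\widetilde W)$. By
Burkholder's inequality and \eqref{eq:local-expansions},
\[
  B_j=\sqrt d\sum_{k=1}^\ell e_j(dk)\,\eta_k^0+o(1),\qquad
  \mathsf S=\sqrt d\sum_{k=1}^\ell\bigl(1,Z(dk)\bigr)\,w\cdot\eta_k^0+o(1).
\]
The sequence $\eta^0$ is a stationary ergodic martingale difference sequence
with identity covariance. It is independent of $W$, and its law does not depend
on $n$. By the martingale invariance principle \cite[Chapter~4]{HallHeyde1980},
the process $\sqrt d\sum_{1\le k\le u/d}\eta_k^0$ converges in law to a planar
Brownian motion $B$, jointly with and independently of $(Z,\widetilde W)$.

Approximate the weights $e_j$ and $Z$ by step functions on a fixed partition.
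By orthogonality, the resulting $L^2$ error tends to zero with the mesh,
uniformly for large $n$. This proves convergence in law, jointly over finitely
many blocks. Burkholder's inequality bounds every fixed moment for large $n$,
so the moments converge as well.
\qed

\end{document}
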